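# DINAMO: A Distributed Newton-Type Accelerated Method with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crane and Roosta proved that their distributed Newton-type method, DINO, finds an $\epsilon$-stationary point of a non-convex finite sum in $O(\epsilon^{-2})$ communication rounds. We give a deterministic method for the same setting: Lipschitz gradients, arbitrary data distribution, inexact linear sub-problems and messages of $O(d)$ numbers. It retains the $O(\epsilon^{-2})$ guarantee, without DINO's condition-number factors, and improves on it according to the spectrum of the Hessian. For a Lipschitz Hessian of bounded nuclear norm it needs $O(\epsilon^{-8/5})$ rounds, where the best earlier dimension-free bound known to us is $\tilde O(\epsilon^{-5/3})$. There is a polynomial gain for every finite Schatten index. If the Hessian is also Lipschitz in the nuclear norm, then $O(\epsilon^{-3/2})$ rounds suffice, which is the rate of centralized cubic Newton. Finally, without a spectral assumption, every protocol with messages of $o(d^2)$ bits needs $\Omega(\epsilon^{-7/4})$ rounds.

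## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^d}\Big\{f(w)=\frac1m\sum_{i=1}^m f_i(w)\Big\},\tag{1}$$

where $f_i$ is stored on worker $i$ and the workers talk only to a driver. The functions $f_i$ may be non-convex and unrelated, as happens when each is the training loss of a locally collected data set. Vectors can be transmitted, but Hessians are too large, and latency makes each round expensive. We therefore count the rounds needed to find an $\epsilon$-stationary point, meaning a point with $\|\nabla f(w)\|\le\epsilon$. Below, $\Delta=f(w_0)-\inf f$ and $L$ is a Lipschitz constant of $\nabla f$.

### Related Work

The guarantees of DANE [2], DiSCO [3] and GIANT [4] require strong convexity, while DINGO [5] is designed for invex problems. DINO [1] needs only Lipschitz local gradients. Its main theorem bounds the number of iterations by a quantity that, even with exact sub-problem solutions, is at least

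$$2\Big(1+\frac{L^2}{\phi^2}\Big)\Big(1+\frac1{\theta\phi}\Big)^2\frac{L\Delta}{\epsilon^2},$$

where $\theta,\phi$ are hyper-parameters. That theorem therefore shows no advantage over gradient descent.

Faster rates follow by distributing methods that use gradients or Hessian-vector products. With a Lipschitz Hessian, $O(\epsilon^{-7/4})$ rounds suffice [6, 7, 8]. Adil et al. [12] show that, up to logarithms, $L$ in this bound can be replaced by the error of an approximate Hessian. Dimension-dependent bounds include $\sqrt d\,\epsilon^{-3/2}$ [9, 10], $d^{1/4}\epsilon^{-13/8}$ [11] and $d^{1/3}\epsilon^{-3/2}$ [12, 13]. FedNL [15] learns Hessians from compressed messages in the convex setting.

The closest result to ours is that of Liu et al. [14]. For a Lipschitz Hessian of bounded Schatten-$\alpha$ norm, they obtain the dimension-free bound $\tilde O(\epsilon^{-3/2-\alpha/(4\alpha+2)})$.

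The exponents $2$ and $7/4$ are optimal for first-order oracle methods [17, 18, 19]. These bounds do not cover workers that know their entire functions. The multi-round distributed lower bounds in [16, 20] restrict the algorithm to be of span or zero-respecting type. Arjevani and Shamir [20], working in the convex setting, ask for multi-round bounds without such a restriction.

**Table 1.** Leading terms in the number of rounds needed to reach $\|\nabla f\|\le\epsilon$. Logarithms are omitted from the earlier bounds. Here $M$ and $M_*$ are the Lipschitz constants of $\nabla^2f$ in the spectral and nuclear norms, so $M_*/M\le d$.

| Assumption on $\nabla^2 f$ | Best earlier bound known to us | This paper |
|---|---|---|
| Bounded | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Bounded and Lipschitz | $\epsilon^{-7/4}$ [7] | $\epsilon^{-7/4}$, with a lower bound for general protocols |
| Bounded and Lipschitz | $d^{1/3}\epsilon^{-3/2}$ [12, 13] | $(M_*/M)^{1/3}\epsilon^{-3/2}$ |
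| Lipschitz, bounded Schatten-$\alpha$ norm | $\epsilon^{-\frac32-\frac{\alpha}{4\alpha+2}}$ [14] | $\epsilon^{-\frac32-\frac{\alpha}{4\alpha+6}}$ |
| Lipschitz, bounded nuclear norm | $\epsilon^{-5/3}$ [14] | $\epsilon^{-8/5}$ |
| Bounded and Lipschitz in nuclear norm | $\epsilon^{-5/3}$ [14] | $\epsilon^{-3/2}$ |

### Contributions

Our method is called DINAMO, for "**DI**stributed **N**ewton-type **A**ccelerated method with **M**em**O**ry". The results are the following.

1. Theorem 1 holds under the smoothness assumption of [1] alone, and for all hyper-parameters. It yields $O(L\Delta/\epsilon^2)$ rounds with an absolute leading constant. The relative tolerance of the sub-problems is $1/4$, whatever the conditioning.

2. The same theorem gives every upper bound in the last column of Table 1, with no logarithmic factors. In particular, it improves the exponent of [14] without adding smoothness assumptions. The intermediate exponents require a suitable memory size. This tuning can be avoided at the price of a logarithmic factor in message length.

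3. Under the Polyak–Łojasiewicz (PL) inequality the method converges linearly. With a Lipschitz Hessian, the asymptotic number of rounds per halving of the gradient is bounded by an absolute constant.

4. Theorem 2 proves that the first two rows of Table 1 cannot be improved in high dimension. It applies to all randomized protocols with unlimited local computation and messages of $o(d^2)$ bits.

### Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The Schatten norm $\|A\|_{S_\alpha}$ is the $\ell_\alpha$ norm of the singular values. The Ky Fan norm $\|A\|_{(k)}$ is the sum of the $k$ largest singular values. It is zero for $k=0$, and it is the nuclear norm for $d\le k\le\infty$. As in [1], a round is one broadcast or one reduce. A gradient or a Hessian-vector product of $f$ thus costs two rounds.

The driver holds a *reference function* $f_0$. One can always take $f_0=0$. If the driver shares a machine with worker 1, one can take $f_0=f_1$. Define

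$$D(w)=\nabla^2f(w)-\nabla^2f_0(w),\qquad \tau_k=\sup_w\|D(w)\|_{(k)},\qquad M_k=\sup_{x\ne y}\frac{\|D(x)-D(y)\|_{(k)}}{\|x-y\|}.$$

Note that $M_0=0$, while $M_k$ may be infinite for $k\ge1$. For $k=\infty$ we write $\tau_*$ and $M_*$. Throughout, $c=10^{-3}$.

## 2 Derivation

An iteration first solves a quadratic sub-problem by distributed Hessian-vector products. It then adjusts the radius of the next step. Curvature learned during one iteration is kept for later ones.

### Update Direction

Fix an iterate $w$, a parameter $\lambda>0$ and a radius $r>0$. Put $g=\nabla f(w)$, $H=\nabla^2f(w)$ and $q(p)=\langle g,p\rangle+\frac12\langle p,Hp\rangle$. We seek $p$ with $\|p\|\le r$ such that

$$q(p)\le-c\lambda r^2\qquad\text{or}\qquad\|\nabla q(p)\|\le\lambda r/5.\tag{2}$$

The driver stores a symmetric matrix $B$ in factored form. Its model of $H$ is $\hat H=\nabla^2f_0(w)+B$, with error

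$$R=H-\hat H=D(w)-B.$$

A proximal step from $y$ with parameter $\sigma$ would solve $g+\hat Hp+Rp+\sigma(p-y)=0$. Replacing $Rp$ by $Ry$ gives a linear system that the driver can solve without further communication.

**Condition 1 (Inexactness Condition).** *Given $\sigma$ and $y$, let $b=g+Ry-\sigma y$. The driver computes $p$ with $\|p\|\le r$ that satisfies at least one of*

$$\|(\hat H+\sigma I)p+b\|\le\tfrac14\sigma\|p-y\|,\tag{3a}$$

$$\langle b,p\rangle+\tfrac12\langle p,\hat Hp\rangle\le-\tfrac25\sigma r^2.\tag{3b}$$

This condition can be checked locally and can always be met. Apply truncated conjugate gradients [25] to $\langle b,p\rangle+\frac12\langle p,(\hat H+\sigma I)p\rangle$, starting at $0$ with radius $r$. In at most $d$ steps it reaches either a zero residual, which gives (3a), or a boundary point of non-positive value, which gives (3b).

If the model proves inaccurate along a vector $s$, we *correct* it. With $\Pi$ the orthogonal projector onto $\operatorname{span}\{s,Rs\}$, set

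$$B\leftarrow B+\Pi R+R\Pi-\Pi R\Pi,\qquad\text{so that}\qquad R\leftarrow(I-\Pi)R(I-\Pi).\tag{4}$$

This is a block Powell-symmetric-Broyden update [24], and it needs only $Rs$ and $R^2s$. The *memory* $k\in\{1,2,\dots,\infty\}$ specifies that $B$ is reset to $0$ after every $k$-th correction. Both $B$ and this count persist between iterations.

**Algorithm 1 (Direction, with memory $k$).** Set $A=0$, $j=0$ and $x=z=\bar x=0$. While $\lambda A<1$, perform the following *pass*.

1. Let $\sigma=\lambda(j+1)^2$. Let $a>0$ solve $\sigma a^2=A+a$, and put $y=(Ax+az)/(A+a)$.
2. Compute $p$ as in Condition 1. Put $s=p-y$ if (3a) holds, and $s=p$ otherwise.
3. If $\|Rs\|>\sigma\|s\|/4$, apply (4), reset $B$ if a reset is due, increase $j$ by one and end the pass.
4. If $q(p)\le-c\lambda r^2$, return $p$.
5. If $\langle v,Hv\rangle<-2c\lambda\|v\|^2$ for some $v\in\{p,p-x\}$, return $\pm rv/\|v\|$, with the sign that makes its inner product with $g$ non-positive.
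6. *Accept* the pass: set $A\leftarrow A+a$, $x\leftarrow p$, $z\leftarrow z-a\nabla q(p)$ and $\bar x\leftarrow\bar x+ap$.

When the loop ends, return $\bar x/A$.

A pass needs at most the three products $Hy$, $Hp$ and $H(Rs)$, so it takes at most six rounds.

Steps 1 and 6 are the scheme of Monteiro and Svaiter [21]; see [22] for a related use with local models. Step 5 follows [6], and averaging to obtain a small gradient follows [7, 8]. Learning from rejected steps appears in [23], and reusing curvature appears in [9, 12, 13]. The new ingredients are the rule $\sigma=\lambda(j+1)^2$, which balances learning against acceleration, and the Ky Fan analysis of the restarted updates.

### Step-Size

The step length is controlled through the radius $r_t=\gamma_t/\lambda_t$, where $\gamma_t$ bounds the gradient norm at a stored point $\hat w$.

**Algorithm 2 (DINAMO).** The inputs are $w_0$, a tolerance $\epsilon>0$, a number $\lambda_0>0$ and a set $\mathcal K$ of memories with $1\in\mathcal K$. Set $\hat w=w_0$ and $\gamma_0=\|\nabla f(w_0)\|$. Give each $k\in\mathcal K$ its own matrix $B=0$. For $t=0,1,\dots$, while $\gamma_t>\epsilon$, do the following.

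1. Run one copy of Algorithm 1 for each $k\in\mathcal K$, with data $(w_t,\lambda_t,r_t)$. The copies perform their passes in the same rounds. Stop all of them after the first pass in which one returns, and call its output $p_t$.
2. Evaluate $f$ and $\nabla f$ at $w^+=w_t+p_t$.
3. If $f(w^+)\le f(w_t)-\frac c2\gamma_t^2/\lambda_t$, call $t$ *successful* and set $\lambda_{t+1}=\lambda_t/2$. Otherwise set $\lambda_{t+1}=2\lambda_t$.
4. If $\|\nabla f(w^+)\|\le\gamma_t/2$, call $t$ a *record* and set $\hat w=w^+$ and $\gamma_{t+1}=\gamma_t/2$. Otherwise set $\gamma_{t+1}=\gamma_t$.
5. Let $w_{t+1}$ be whichever of $w_t$ and $w^+$ has the smaller value of $f$.

Return $\hat w$.

At the start of every iteration, and at termination,

$$\|\nabla f(\hat w)\|\le\gamma_t,\qquad f(w_t)\le f(\hat w).\tag{5}$$

For $\mathcal K=\{1,k\}$, each message has $O(d)$ entries. One may also take $\mathcal K=\{1,2,4,\dots\}\cup\{\infty\}$. Copies that have not yet been reset are identical. After $n$ passes there are therefore only $O(\log n)$ distinct copies, and messages have $O(d\log n)$ entries.

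## 3 Analysis

We assume that $f^*=\inf f$ is finite and, to avoid a trivial case, that $\gamma_0>\epsilon$. The only smoothness assumption is the one made in [1].

**Assumption 1 (Lipschitz Local Gradients).** *Each $f_i$ is twice differentiable and has an $L_i$-Lipschitz gradient. We put $L=\frac1m\sum_iL_i$.*

Let $M\in(0,\infty]$ be a Lipschitz constant of $\nabla^2f$ in the spectral norm. The value $M=\infty$ is always allowed. Define

$$\Lambda(\gamma)=\min\{2L,\sqrt{M\gamma}\},\qquad N=\Big\lceil\log_2\frac{\gamma_0}\epsilon\Big\rceil,\qquad \ell_0=\Big|\log_2\frac{c\lambda_0}{2\Lambda(\gamma_0)}\Big|,$$

and

$$T=\frac{16\Lambda(\epsilon)\Delta}{c^2\epsilon^2}+3N+\ell_0,\qquad S=\frac{6\Delta}{c\epsilon^2}+\frac2{\lambda_0},\qquad P=\frac{6\Delta}{c\epsilon}+\frac{2\gamma_0}{\lambda_0}.\tag{6}$$

We bound in turn the passes, the corrections and the iterations.

**Lemma 1 (Passes).** *Any output of Algorithm 1 has norm at most $r$ and satisfies (2). If a call has made $n$ passes, of which $j$ were corrections, then $n\le3j+2$.*

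*Proof.* Let $A_l,x_l,z_l$ be the values after $l$ accepted passes. Let $a_l,\sigma_l,s_l$ belong to the $l$-th accepted pass. We prove by induction that

$$\|z_l\|\le0.081r,\qquad\|x_l\|\le r/5.\tag{7}$$

This is clear for $l=0$. Suppose it holds up to $l$, so that $\|y\|\le r/5$ until the next acceptance.

Consider a pass that reaches step 4. If (3a) fails, then (3b) holds and $\|Rp\|\le\sigma r/4$. Hence

$$q(p)=\langle b,p\rangle+\tfrac12\langle p,\hat Hp\rangle+\sigma\langle y,p\rangle+\langle Rp,\tfrac12p-y\rangle\le\Big(-\frac25+\frac15+\frac7{40}\Big)\sigma r^2\le-c\lambda r^2,$$

and the pass returns. An accepted pass therefore satisfies (3a). With $u=\nabla q(p)$, this gives

$$\|u+\sigma s\|=\|(\hat H+\sigma I)p+b+Rs\|\le\sigma\|s\|/2.\tag{8}$$

Let $E_l=A_lq(x_l)+\frac12\|z_l\|^2$, and consider the $(l+1)$-th accepted pass. Expand the quadratic $q$ about $p$, and use $a^2=A_{l+1}/\sigma$, to obtain

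$$E_{l+1}-E_l=\frac{A_{l+1}}{2\sigma}\big(\|u+\sigma s\|^2-\sigma^2\|s\|^2\big)-\frac{A_l}2\langle p-x_l,H(p-x_l)\rangle-\frac a2\langle p,Hp\rangle.$$

By (8) and the test in step 5,

$$E_{l+1}-E_l\le-\tfrac38\sigma A_{l+1}\|s\|^2+c\lambda\big(A_l\|p-x_l\|^2+a\|p\|^2\big).$$

With $\vartheta=a/A_{l+1}$, the induction hypothesis gives

$$A_l\|p-x_l\|^2+a\|p\|^2=A_{l+1}\|s+\vartheta z_l\|^2+a(1-\vartheta)\|x_l\|^2\le2A_{l+1}\|s\|^2+0.08ar^2.$$

Since $2c\lambda\le\sigma/8$, it follows that

$$E_{l+1}-E_l\le-\tfrac14\sigma A_{l+1}\|s\|^2+0.08c\lambda ar^2.$$

Sum these inequalities and put $V=\sum_{i\le l+1}\sigma_iA_i\|s_i\|^2$. Step 4 ensures that $q(x_{l+1})>-c\lambda r^2$. Also $a\le1/\sigma+\sqrt{A_l/\sigma}\le2/\lambda$, so $\lambda A_{l+1}\le3$. Therefore

$$\tfrac12\|z_{l+1}\|^2+\tfrac14V\le1.08c\lambda A_{l+1}r^2\le0.00324r^2.$$

Thus $\|z_{l+1}\|\le0.081r$ and $\sqrt V\le0.114r$. Next,

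$$A_{l+1}x_{l+1}=\sum_{i\le l+1}(a_iz_{i-1}+A_is_i),\qquad A_i\|s_i\|=a_i\sqrt{\sigma_iA_i}\,\|s_i\|\le a_i\sqrt V.$$

Hence $\|x_{l+1}\|\le0.195r$, which proves (7).

The outputs of steps 4 and 5 satisfy the first alternative of (2). The output $\bar x/A$ is a convex combination of the $x_i$. As $\nabla q$ is affine, $\nabla q(\bar x/A)=-z/A$. This has norm at most $\lambda r/5$, because $A\ge1/\lambda$.

Finally, each acceptance raises $\sqrt A$ by at least

$$\frac{a}{2\sqrt{A+a}}=\frac1{2\sqrt\sigma}\ge\frac1{2(j+1)\sqrt\lambda}.$$

A pass that starts after $l$ acceptances has $\lambda A_l<1$, so $l<2(j+1)$. Every pass other than a correction is accepted or returns. There are thus at most $2(j+1)$ such passes. ∎

**Lemma 2 (Corrections).** *Suppose the copy with memory $k$ makes $J$ corrections during Algorithm 2, at parameters $\sigma_1,\dots,\sigma_J$. If $M_{k-1}<\infty$, then*

$$\frac14\sum_{i=1}^J\sigma_i\le\Big(1+\frac Jk\Big)\tau_k+M_{k-1}\sum_tr_t.$$

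*Proof.* Consider one correction. Put $R^+=(I-\Pi)R(I-\Pi)$ and $O=I-2\Pi$. The matrix $O$ is orthogonal, and

$$\Pi R\Pi+R^+=\tfrac12(R+ORO).$$

So every Ky Fan norm of the left side is at most the same norm of $R$. The left side is block diagonal, and its singular values are those of its two blocks. Since $\Pi R\Pi s=Rs$, we have $\|\Pi R\Pi\|>\sigma/4$. Consequently,

$$\sigma/4+\|R^+\|_{(l-1)}\le\|R\|_{(l)}\qquad(1\le l\le\infty).\tag{9}$$

Now consider the corrections between two consecutive resets. Let $R_i$ be the error just before the $i$-th of them, and let $v_i$ be the iterate at that time. Then $R_1=D(v_1)$ and $R_{i+1}=R_i^++D(v_{i+1})-D(v_i)$. Hence

$$\|R_1\|_{(k)}\le\tau_k,\qquad\|R_{i+1}\|_{(k-i)}\le\|R_i^+\|_{(k-i)}+M_{k-1}\|v_{i+1}-v_i\|.$$

Apply (9) to the $i$-th correction with $l=k-i+1$, and telescope. The sum of $\sigma/4$ over this group is at most $\tau_k+M_{k-1}\sum_i\|v_{i+1}-v_i\|$. There are at most $1+J/k$ groups, including a last incomplete one. They use disjoint parts of the path of iterates, whose length is at most $\sum_tr_t$. ∎

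**Lemma 3 (Iterations).** *Algorithm 2 performs at most $T$ iterations. Moreover, $\sum_t1/\lambda_t\le S$ and $\sum_tr_t\le P$.*

*Proof.* Suppose that $c\lambda_t\ge\Lambda(\gamma_t)$. Within distance $r_t$ of $w_t$, the Hessian differs from $\nabla^2f(w_t)$ by at most $\min\{2L,Mr_t\}\le c\lambda_t$. So

$$f(w^+)-f(w_t)\le q(p_t)+\tfrac c2\lambda_tr_t^2,\qquad\|\nabla f(w^+)\|\le\|\nabla q(p_t)\|+c\gamma_t.$$

By (2), such an iteration is successful or is a record.

Put $\bar\lambda_t=2\Lambda(\gamma_t)/c$ and $\Phi_t=|\log_2(\lambda_t/\bar\lambda_t)|$, so that $\Phi_0=\ell_0$. There are at most $N$ records, and each raises $\Phi$ by at most $2$. The other iterations are of three kinds.

- An unsuccessful one has $\lambda_t<\bar\lambda_t/2$, and lowers $\Phi$ by $1$.
- A successful one with $\lambda_t\ge2\bar\lambda_t$ also lowers $\Phi$ by $1$.
- A successful one with $\lambda_t<2\bar\lambda_t$ is called *productive*. It raises $\Phi$ by at most $1$ and lowers $f$ by at least $c^2\gamma_t^2/(8\Lambda(\gamma_t))$.

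Let $n_{\rm pr}$ be the number of productive iterations. Since $\Phi\ge0$, there are at most $2n_{\rm pr}+3N+\ell_0$ iterations in total. The values $f(w_t)$ never increase, and $\gamma^2/\Lambda(\gamma)$ is increasing in $\gamma$. Thus $n_{\rm pr}\le8\Lambda(\epsilon)\Delta/(c^2\epsilon^2)$, which gives the first claim.

Let $\xi_t$ denote either $1/\lambda_t$ or $r_t$. Then $\xi_{t+1}-\xi_t\le\xi_t$ after a success, and $\xi_{t+1}-\xi_t\le-\xi_t/2$ otherwise. Summing gives

$$\sum_t\xi_t\le2\xi_0+3\sum_{t\text{ successful}}\xi_t.\tag{10}$$

The other two claims follow from $\gamma_t>\epsilon$ and $\sum_{t\text{ successful}}\gamma_t^2/\lambda_t\le2\Delta/c$. ∎

**Theorem 1 (Convergence of DINAMO).** *Under Assumption 1 and Condition 1, Algorithm 2 returns an $\epsilon$-stationary point for every choice of $\lambda_0>0$ and $\mathcal K\ni1$. Simultaneously for all $k\in\mathcal K$, the number $\mathcal R$ of communication rounds satisfies*

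$$\mathcal R\le2+14T+63\Big(ST\,\frac{\tau_k}k\Big)^{1/2}+42\Big(ST\,(\tau_k+M_{k-1}P)\Big)^{1/3},\tag{11}$$

*with $T,S,P$ as in (6).*

*Proof.* The copy with memory $1$ always has $R=D(w_t)$, so it makes no correction once $\sigma\ge4\tau_1$. By Lemma 1, every iteration ends. By Lemma 3 and (5), the algorithm returns an $\epsilon$-stationary point.

Fix $k\in\mathcal K$ with $M_{k-1}<\infty$, since otherwise (11) is trivial. Let this copy make $j_t$ corrections in iteration $t$, and put $J=\sum_tj_t$. All copies make the same number of passes, so Lemma 1 gives

$$\mathcal R\le2+\sum_t\big(6(3j_t+2)+2\big)\le2+14T+18J.$$

The corrections in iteration $t$ occur at the parameters $\lambda_ti^2$ for $i=1,\dots,j_t$. These sum to at least $\lambda_tj_t^3/3$. Hölder's inequality and Lemmas 2 and 3 now yield

$$J^3\le\Big(\sum_t1\Big)\Big(\sum_t\frac1{\lambda_t}\Big)\Big(\sum_t\lambda_tj_t^3\Big)\le12ST\Big(\frac{\tau_k}kJ+\tau_k+M_{k-1}P\Big).$$

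For non-negative numbers, $J^3\le uJ+v$ implies $J\le u^{1/2}+v^{1/3}$. This proves (11). ∎

The memory has a simple effect on (11). Raising $k$ lowers $\tau_k/k$, which bounds the average of the $k$ largest singular values of $D$. It also raises the cost of tracking changes in the Hessian, but this cost enters only through a cube root.

**Corollary 1 (Explicit Rates).** *Let $\epsilon$ be small enough that the first term of each of $T,S,P$ is its largest. This requirement does not involve $d$. Then the following bounds hold with absolute implied constants.*

*(i) If $f_0=0$, then*

$$\mathcal R=O\Big(\Delta\min\big\{L\epsilon^{-2},\ L^{1/2}M^{1/4}\epsilon^{-7/4}\big\}\Big).$$

*(ii) If $M<\infty$, then for every finite $k\in\mathcal K$,*

$$\mathcal R=O\Big(k+\frac{\Delta M^{1/4}(\tau_k/k)^{1/2}}{\epsilon^{7/4}}+\frac{\Delta M^{1/6}(M+M_k)^{1/3}}{\epsilon^{3/2}}\Big).$$

*(iii) If $M<\infty$ and $\infty\in\mathcal K$, then*

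$$\mathcal R=O\Big(\frac{\Delta M^{1/6}(M+M_*)^{1/3}}{\epsilon^{3/2}}+\frac{\Delta^{2/3}M^{1/6}\tau_*^{1/3}}{\epsilon^{7/6}}\Big).$$

*(iv) Let $1\le\alpha\le\beta\le\infty$ with $\alpha<\infty$. Suppose that $M<\infty$, that $\|D(w)\|_{S_\alpha}\le\tau$ for all $w$, and that $D$ is $M$-Lipschitz in $S_\beta$. Put $\nu=\alpha(1-1/\beta)$ and $\kappa=1+\tau/\sqrt{M\epsilon}$. If $\mathcal K$ contains a number within a factor two of $\kappa^{3\alpha/(2\nu+3)}$, then*

$$\mathcal R=O\Big(\frac{\Delta\sqrt M}{\epsilon^{3/2}}\,\kappa^{\nu/(2\nu+3)}+\kappa^{3/2}\Big).$$

*Proof.* For finite $k$, Young's inequality gives $(ST\tau_k)^{1/3}\le k+(ST\tau_k/k)^{1/2}$. Part (i) follows from (11) with $k=1$, $\tau_1\le L$ and $M_0=0$.

Parts (ii) and (iii) follow by substituting $T=O(\Delta\sqrt M\epsilon^{-3/2})$, $S=O(\Delta\epsilon^{-2})$ and $P=O(\Delta/\epsilon)$.

For (iv), Hölder's inequality gives $\tau_k/k\le\tau k^{-1/\alpha}$ and $M_k\le Mk^{\nu/\alpha}$. Part (ii) then reads

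$$\mathcal R=O\Big(k+\Delta\sqrt M\epsilon^{-3/2}\big(\kappa^{1/2}k^{-1/(2\alpha)}+k^{\nu/(3\alpha)}\big)\Big).$$

The stated $k$ balances the last two terms. Since $\nu\ge\alpha-1$, it also satisfies $k\le2\kappa^{3/2}$. ∎

Part (iv) gives the rate $\epsilon^{-3/2-\nu/(4\nu+6)}$. The dyadic set $\mathcal K$ attains it for all $\alpha$ and $\beta$ at once. The case $f_0=0$, $\beta=\infty$ is the setting of [14], and there $\nu=\alpha$. The case $\alpha=\beta=1$ gives $\epsilon^{-3/2}$. For $f_0=0$ we always have $M_*\le dM$, so the leading term in (iii) is never worse in order than that of [12, 13].

As an example, let each $f_i$ be an average of terms $\psi_j(\langle w,x_j\rangle)$, plus a common regularizer with bounded Lipschitz Hessian. Suppose that $\|x_j\|\le1$, $|\psi_j''|\le c_2$ and $|\psi_j'''|\le c_3$. With $f_0=f_1$ the regularizer cancels from $D$. Each $x_jx_j^T$ has nuclear norm at most one, so $\tau_*\le2c_2$ and $M_*\le2c_3$. Thus $\mathcal K=\{1,\infty\}$ gives $O(\epsilon^{-3/2})$ rounds, independently of $d$, of $m$ and of the distribution of the data. The non-linear least-squares loss tested in [1] has this form.

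We next consider the PL inequality, normalized as in [1]:

$$f(w)-f^*\le\|\nabla f(w)\|^2/\mu\qquad\text{for all }w.\tag{12}$$

**Corollary 2 (Convergence Under the PL Inequality).** *Suppose that (12) holds and $f_0=0$. Then the output satisfies $f(\hat w)-f^*\le\epsilon^2/\mu$, and $\mathcal R=O(NL/\mu)$ for all small $\epsilon$. If also $M<\infty$ and $\infty\in\mathcal K$, then $\mathcal R\le42N+CN^{2/3}$, where $C$ does not depend on $\epsilon$.*

*Proof.* By (5) and (12), $f(w_t)-f^*\le f(\hat w)-f^*\le\gamma_t^2/\mu$. The iterations that share a value $\gamma_t=\gamma$ therefore lower $f$ by at most $\gamma^2/\mu$ in total. At most $8\Lambda(\gamma)/(c^2\mu)$ of them are productive, and the successful ones satisfy $\sum1/\lambda_t\le2/(c\mu)$. By (10), Lemma 3 and hence (11) hold with

$$T=\frac{16}{c^2\mu}\sum_{i=0}^{N-1}\Lambda(2^{-i}\gamma_0)+3N+\ell_0,\qquad S=\frac{6N}{c\mu}+\frac2{\lambda_0},\qquad P=\frac{12\gamma_0}{c\mu}+\frac{2\gamma_0}{\lambda_0}.$$

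The first bound follows with $k=1$, since $\Lambda\le2L$ and $\mu\le2L$. If $M<\infty$, then the series in $T$ converges and $M_*\le dM$. The second bound follows with $k=\infty$. ∎

## 4 Lower Bound

One might hope that stronger local computations, such as the local solves of DINO, could improve Corollary 1(i) without any spectral assumption. We show that they cannot.

A *protocol* proceeds in exchanges. In each exchange, all workers simultaneously send messages. A message is any measurable function of the sender's $f_i$, of shared random coins and of all earlier messages. The output is a function of the messages and the coins. Broadcasts are thus free. This section counts bits, whereas Section 3 counts real numbers, as does [1]; we do not analyze rounding in Algorithm 2.

**Theorem 2 (Lower Bound for General Protocols).** *There are absolute constants $c',C'>0$ with the following property. Fix $m\ge2$ and $L,M,\Delta,\epsilon>0$ with $\Lambda(\epsilon)\Delta\ge C'\epsilon^2$. For each $d$, take a protocol with messages of $o(d^2)$ bits and at most*

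$$c'\Delta\min\big\{L\epsilon^{-2},\ L^{1/2}M^{1/4}\epsilon^{-7/4}\big\}$$

*exchanges. Then there are instances of (1) with $L_i\le L$, with $M$-Lipschitz Hessians and with $f(0)-f^*\le\Delta$, on which the probability of returning an $\epsilon$-stationary point tends to zero as $d\to\infty$.*

The construction uses a chain of non-convex steps as in [17]. Each step is slowed by a quadratic chain, an idea of Zhou [18], and the links alternate between two parties as in [20]. To handle general protocols we prove a continuous analogue of the pointer-chasing bound [26]. Notation introduced from here on is local to this section.

### A Hidden Chain

Fix an odd integer $K$ and an integer $T\ge1$, and put $N=T(K+1)$. Let $x_0,\dots,x_N$ be independent uniform unit vectors in $\mathbb R^n$, where $n\to\infty$. Only $x_0$ is public. A sequence of probabilities is *negligible* if it is $e^{-\Omega(n)}$. We use the standard bound $\mathbb P(\langle x,v\rangle\ge1/2)\le e^{-n/8}$ for a uniform unit vector $x$ and a fixed unit vector $v$.

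Link $j\in\{1,\dots,N\}$ is a *table* if $K+1$ divides $j$, and a *rotation* otherwise. Alice holds the even links, which include all tables. Bob holds the odd links. Each link has a null law $Q$ and planted laws $Q_{x,y}$.

- A table has $S=\lceil e^{n/20}\rceil$ rows. Under $Q$, these are independent uniform pairs of unit vectors. Under $Q_{x,y}$, a uniformly chosen row is replaced by $(x,y)$.
- A rotation $U$ has the Haar law $Q$ on $SO(n)$. Define $\eta$ by $\sqrt{2-2\eta}=1/(200K)$. For independent standard Gaussian vectors $X,\xi$, put $Y=\eta UX+\sqrt{1-\eta^2}\,\xi$. Let $\ell_U(x,y)$ be the density of $(X/\|X\|,Y/\|Y\|)$ relative to a uniform pair. It depends only on $\langle Ux,y\rangle$, so $Q_{x,y}(dU)=\ell_U(x,y)Q(dU)$ is a probability law.

In both cases, averaging $Q_{x,y}$ over a uniform pair $(x,y)$ gives $Q$. We write $Qh$ for the mean of $h$ under $Q$.

**Lemma 4 (One Link).** *Let $1\le B=o(n^2)$ and $\delta>0$. For a function $h$ of one link, with $0\le h\le1$ and $Qh\ge e^{-B}$, put $\rho(x,y)=Q_{x,y}h/Qh$. Then $\mathbb E_{x,y}[\rho\,\mathbf 1\{\rho>e^{\delta n}\}]$ is negligible, uniformly in $h$.*

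*Proof.* Let $Q^h=hQ/Qh$. For a table, $\rho$ is the density of a uniformly chosen row under $Q^h$. The relative entropy of $Q^h$ with respect to the product law $Q$ is at most $B$. By superadditivity and convexity, that of $\rho$ is at most $B/S$. Pinsker's inequality gives

$$\mathbb E[\rho\,\mathbf 1\{\rho>2\}]\le2\,\mathbb E(\rho-1)_+\le\sqrt{2B/S},$$

which is negligible.

For a rotation, the density of $(X,Y)$ relative to independent Gaussians is $\mathcal M_\eta(UX,Y)$, where

$$\mathcal M_s(X,Y)=(1-s^2)^{-n/2}\exp\frac{2s\langle X,Y\rangle-s^2(\|X\|^2+\|Y\|^2)}{2(1-s^2)}.$$

Integrating over independent standard Gaussians, first in $Y$ and then in $X$, gives

$$\mathbb E\big[\mathcal M_\eta(UX,Y)\mathcal M_\eta(U'X,Y)\big]=\mathbb E\,\mathcal M_{\eta^2}(UX,U'X)=e^{\Gamma(U^TU')},$$

where $\Gamma(W)=-\log\det(I-\eta^2W)$. Now $\rho$ is the conditional expectation of $\int\mathcal M_\eta(UX,Y)\,Q^h(dU)$ given the two directions. By Jensen's and Hölder's inequalities, for $u\ge1$,

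$$\mathbb E\rho^2\le\mathbb E_{Q^h\otimes Q^h}e^{\Gamma(U^TU')}\le\big(e^{2B}\,Qe^{u\Gamma}\big)^{1/u}.$$

We use two classical facts. First, a function $\Gamma$ on $SO(n)$ that is $\ell$-Lipschitz in the Frobenius norm satisfies $\log Qe^{u(\Gamma-Q\Gamma)}\le Cu^2\ell^2/n$, with $C$ absolute [27, Chapter 5]. Differentiating on the convex set of contractions shows that our $\Gamma$ has $\ell\le\sqrt n/(1-\eta^2)$.

Second, by Molien's formula, the Haar mean of $\det(I-sW)^{-1}$ is the generating function of the dimensions of the invariant homogeneous polynomials. These polynomials are multiples of powers of $\|x\|^2$, so the mean is $1/(1-s^2)$. By Jensen's inequality, $Q\Gamma\le-\log(1-\eta^4)$.

Taking $u=\sqrt B$ now gives $\mathbb E\rho^2\le e^{C_\eta\sqrt B}=e^{o(n)}$. The claim follows from $\rho\,\mathbf 1\{\rho>e^{\delta n}\}\le e^{-\delta n}\rho^2$. ∎

For $I\subseteq[N]=\{1,\dots,N\}$, define a law $\mathbb P_I$ as follows. Given $x=(x_0,\dots,x_N)$, the links are independent. Link $j$ has law $Q_{x_{j-1},x_j}$ if $j\in I$, and law $Q$ otherwise.

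**Lemma 5 (The Whole Chain).** *Suppose Alice and Bob run a deterministic protocol with at most $N-1$ exchanges and $o(n^2)$ bits. Under $\mathbb P_{[N]}$, the probability that its output is within $1/10$ of $x_N$ is negligible.*

*Proof.* Let $\pi_i$ be the transcript of the first $i$ exchanges. Given $x$, the probability of a transcript $\pi$ factors as $p^A_I(\pi,x)\,p^B_I(\pi,x)$. Each factor is the probability that one party's links are consistent with $\pi$. For $j\in I$, put $\rho_{I,j}=p^A_I/p^A_{I\setminus\{j\}}$ if $j$ is even, and use Bob's factors if $j$ is odd. A zero denominator gives the value $\infty$. We prove the following by induction on $i$.

> **Claim.** For all $I$, all $j\in I$ with $j>i$, and all $\delta>0$, the event $\rho_{I,j}(\pi_i,x)>e^{\delta n}$ is negligible under $\mathbb P_I$.

The claim implies a *transfer rule*. Let an event $\mathcal E$ be determined by $x$, by $\pi_i$ and by the links of the party not holding link $j$. The likelihood ratio for these variables is $\rho_{I,j}$, so

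$$\mathbb P_I(\mathcal E)\le e^{\delta n}\,\mathbb P_{I\setminus\{j\}}(\mathcal E)+\mathbb P_I(\rho_{I,j}>e^{\delta n}).$$

If $\mathcal E$ is negligible under $\mathbb P_{I\setminus\{j\}}$, then a small choice of $\delta$ shows that it is negligible under $\mathbb P_I$.

For $i=0$ the ratio equals $1$. Assume the claim for $i$, and let $j\in I$ satisfy $j>i+1$. Say that Alice holds link $j$; the other case is symmetric. The event

$$\mathcal E=\{\rho_{I,j}(\pi_{i+1},x)>e^{\delta n}\}$$

does not involve Bob's last message. It is therefore determined by $x$, $\pi_i$ and Alice's links. The links adjacent to $j$ are Bob's, and their indices exceed $i$. By at most two uses of the transfer rule, it suffices to show that $\mathcal E$ is negligible under $\mathbb P_{I'}$, where $I'=I\setminus\{j-1,j+1\}$.

Under $\mathbb P_{I'}$, the vectors $x_{j-1}$ and $x_j$ affect only link $j$. Neither is public, since $j\ge2$. Fix all other hidden vectors. Let $h_\pi$ be the probability that Alice's links are consistent with $\pi$, as a function of link $j$. Then

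$$p^A_{I'}=p^A_I=Q_{x_{j-1},x_j}h_\pi,\qquad p^A_{I\setminus\{j\}}=Qh_\pi,$$

and $p^B_{I'}$ does not depend on $(x_{j-1},x_j)$. The conditional probability of $\mathcal E$ equals

$$\sum_\pi p^B_{I'}(\pi)\,\mathbb E_{x,y}\big[Q_{x,y}h_\pi\,\mathbf 1\{Q_{x,y}h_\pi>e^{\delta n}Qh_\pi\}\big].$$

Let $B$ be $n$ plus the logarithm of the number of transcripts, so that $B=o(n^2)$. The terms with $Qh_\pi<e^{-B}$ contribute at most $e^{-n}$. The other terms have a negligible sum, by Lemma 4 and the identity $\sum_\pi p^B_{I'}(\pi)Qh_\pi=1$. This proves the claim.

Under $\mathbb P_{[N]\setminus\{N\}}$, the output is independent of $x_N$. It is therefore within $1/10$ of $x_N$ with negligible probability. The transfer rule with $j=N$ finishes the proof. ∎

### The Hard Function

*Proof of Theorem 2.* Draw the links from $\mathbb P_{[N]}$. Put $z_t=x_{t(K+1)}$ for $0\le t\le T$, and $y_t=x_{t(K+1)+K}$ for $t<T$. Let $V_{t,i}$ be the product of the first $i$ rotations following $z_t$, and write $V_t=V_{t,K}$. Let $\mathcal T_t$ be the table containing the planted row $(y_t,z_{t+1})$. Denote its columns by $Y_t$ and $Z_{t+1}$, and put $Z_0=\{z_0\}$.

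Call the links *good* if the following hold for every $t$.

- $\|y_t-V_tz_t\|\le1/100$.
- Distinct entries of $Y_t$ are at least $1$ apart, and so are distinct entries of $Z_t$.
- $\|y-V_tz\|\ge1$ for all $(y,z)\in Y_t\times Z_t$ other than $(y_t,z_t)$.

The links are good with probability $1-o(1)$. For the first property, $\|x_j-U_jx_{j-1}\|\to1/(200K)$ in probability at each rotation $U_j$. The other two properties concern $O(TS^2)$ pairs. Each pair contains an independent uniform vector, so it fails with probability at most $e^{-n/8}$.

*Definition of the function.* Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. On $\mathbb R^n$, define

$$\psi(u)=\chi(5\|u\|),\qquad\varphi(u)=e^{-\|u\|^2/2},\qquad\omega(u)=\|u\|\big(1-\chi(\|u\|-1)\big).$$

The variable is $w=(w^0,\dots,w^N)\in(\mathbb R^n)^{N+1}$. Its *end blocks* are $a_t=w^{t(K+1)}$ and $b_t=w^{t(K+1)+K}$. Put $\tilde w^j=w^j/\sqrt K$ for end blocks and $\tilde w^j=w^j$ for the others. Let

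$$G(w)=\sum_{t=0}^T\omega(a_t)-\varphi(a_0-z_0)-\sum_{t=0}^{T-1}\ \sum_{z\in Z_t}\ \sum_{(y,z')\in\mathcal T_t}\psi(a_t-z)\,\psi(b_t-y)\,\varphi(a_{t+1}-z'),$$

$$F(w)=G(w)+\frac{C_1K^2}2\sum_{j\text{ rotation}}\|\tilde w^j-U_j\tilde w^{j-1}\|^2.$$

Assume that the links are good. The bumps centered at the entries of one column then have disjoint supports. Hence $F(0)\le0$ and $F\ge-(T+1)$.

The first three derivatives of $\psi,\varphi,\omega$ have operator norms bounded independently of $n$. In the triple sum, different values of $t$ of the same parity involve disjoint blocks. So an absolute constant $C_0$ bounds $\|\nabla_{b_t}G\|$, $\|\nabla^2G\|$ and the Lipschitz constant of $\nabla^2G$. We take $C_1=100(C_0+1)$.

*Stationary points reveal $x_N$.* Suppose that $\|\nabla F(w)\|\le c_1:=1/2000$. Take $t<T$, a unit vector $e$ and weights $\theta_0,\dots,\theta_K\in[0,1]$. Define a direction $v$ by

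$$\tilde v^{\,t(K+1)+i}=\theta_iK^{-1/2}V_{t,i}e\qquad(0\le i\le K),$$

with all other blocks zero. Then $\|v\|\le\sqrt3$.

For $\theta_i=i/K$, the derivative of the quadratic part along $v$ telescopes to $C_1\langle V_t^Tb_t-a_t,e\rangle$. The derivative of $G$ has absolute value at most $C_0$. Since $e$ is arbitrary,

$$\|b_t-V_ta_t\|\le1/100.\tag{13}$$

If $\|a_t-z\|\le2/5$ and $\|b_t-y\|\le2/5$, then (13) gives $\|y-V_tz\|<1$. So near $w$, only the planted terms of the triple sum are non-zero.

Suppose that $\varrho=\|a_t-z_t\|>1/10$ for some $t$, and take the least such $t$. Use $e=(a_t-z_t)/\varrho$ and $\theta_i=1$ for all $i$. If $t=T$, instead move only $a_T$ along $e$. In either case the quadratic part is constant along $v$. Three terms of $G$ can vary.

1. The first is the term containing $-\varphi(a_t-z_t)$. Its coefficient is $1$: for $t>0$, minimality and (13) give $\|a_{t-1}-z_{t-1}\|\le0.1$ and $\|b_{t-1}-y_{t-1}\|\le0.12$. Its derivative is $\varrho e^{-\varrho^2/2}$, which exceeds $10^{-3}$ if $\varrho\le4$.
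2. The term $\omega(a_t)$ has non-negative derivative, since $\langle a_t,e\rangle>0$ when $\|a_t\|\ge2$. If $\varrho>4$, then $\|a_t\|>3$, and the derivative is at least $(\|a_t\|-1)/(\|a_t\|+1)\ge1/2$.
3. For $t<T$, the term $-\psi(a_t-z_t)\psi(b_t-y_t)\varphi(a_{t+1}-z_{t+1})$ has non-negative derivative. Indeed, $\psi$ is radially non-increasing and $\langle b_t-y_t,V_te\rangle\ge\varrho-0.02>0$.

Thus $\|\nabla F(w)\|>10^{-3}/\sqrt3>c_1$, a contradiction. We conclude that $\|a_T-x_N\|\le1/10$.

*Scaling.* Let $\lambda=\Lambda(\epsilon)/C_2$ for a large absolute constant $C_2$. Put $r=\epsilon/(c_1\lambda)$ and $f(w)=\lambda r^2F(w/r)$. Let $K$ be the largest odd integer with $K^2\le2L/\Lambda(\epsilon)$, and let $T+1=\lfloor c_1^2\lambda\Delta/\epsilon^2\rfloor$. A large $C'$ ensures $T\ge1$. Take $n=\lfloor d/(N+1)\rfloor$ and let $f$ ignore the remaining coordinates.

Alice's part of $f$ consists of $G$ and the even rotation terms, and Bob's part is the rest. Divide the workers into groups of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Give each worker the part belonging to its group, multiplied by $m$ divided by the group size. This factor is at most $3$.

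Then $L_i=O(K^2\lambda)$, and each local Hessian is $O(\lambda^2/\epsilon)$-Lipschitz. For large $C_2$, these quantities are at most $L$ and $M$, respectively. Also $f(0)-f^*\le(T+1)\lambda r^2\le\Delta$. Finally,

$$N-1\ge TK=\Omega\big(\Delta\sqrt{L\Lambda(\epsilon)}/\epsilon^2\big),$$

so the protocol makes at most $N-1$ exchanges if $c'$ is small.

Alice and Bob can simulate the protocol, with messages defined arbitrarily on inadmissible inputs. For good links, an $\epsilon$-stationary point of $f$ yields a vector within $1/10$ of $x_N$. Apply Lemma 5 with the most favorable value of the coins for each $n$. The success probability, averaged over good links, is then $o(1)$. Some good instance has success probability no larger than this average. ∎

## 5 Conclusion and Future Work

In the setting of DINO, a Newton-type method can use curvature to reduce communication while sending only vectors. DINAMO keeps the $O(\epsilon^{-2})$ guarantee under Lipschitz gradients. It improves the known dimension-free exponents for Lipschitz Hessians of bounded Schatten norm, and it reaches $O(\epsilon^{-3/2})$ under nuclear-norm smoothness. Theorem 2 shows that some assumption beyond a Lipschitz Hessian is needed to go below $\epsilon^{-7/4}$ in high dimension.

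Several matters are not addressed here. We have not proved that the exponents in Corollary 1(iv) are optimal for general protocols. The driver stores up to $O(d\min\{k,d\})$ numbers for memory $k$, and we have not tried to minimize its computation. The absolute constants are large, and no experiments were run.
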